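# A Quartic Algorithm and a Matching Conditional Lower Bound for the Euclidean Weber Problem with Polyhedral Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the placement of one new facility in the plane so as to minimize the weighted sum of distances to $M$ existing facilities, when travel must avoid convex polygonal barriers with $n$ extreme points in total. For the Euclidean norm we solve $L$-bit instances to additive accuracy $2^{-L}$ in $(Mn)^2L^{O(1)}$ steps of a real RAM. The exponent 2 is best possible unless, for some $\delta>0$, satisfiability of CNF formulas with $v$ variables and up to $2^{\sqrt v}$ clauses of unrestricted length can be decided in time $O(2^{(1-\delta)v})$. The lower bound needs only unit weights and congruent square barriers, and it holds for every polynomial ratio between $M$ and $n$. With parallelograms as barriers it extends to every norm whose unit circle contains a $C^2$ arc of positive curvature, including $l_p$ for $1<p<\infty$. Without any hypothesis, we show that in the Euclidean case the smallest weight-independent sample set that makes Klamroth's heuristic exact has worst-case size $\Theta(M^2n^2)$.

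*Keywords: location, barriers to travel, non-convex optimization, fine-grained complexity*

# 1 Introduction

Without barriers, the Euclidean Weber problem is convex and can be solved to high accuracy in nearly linear time [8]. Barriers destroy convexity. The basic algorithmic question is how much this loss costs.

Heuristics for the barrier problem go back to Katz and Cooper [15] and Aneja and Parlar [2]. Butt and Cavalier [5] partitioned the feasible region into pieces on which the objective is convex, and exact branch-and-bound methods have also been developed, see [16]. For the Manhattan metric and other block norms, the search can be confined to quadratically many grid points [19, 13].

For a general norm, Klamroth [17] reduced the problem to a line search on a grid together with unrestricted convex subproblems. Her exact algorithm may enumerate exponentially many subproblems. Her heuristic solves only those generated by a sample set of starting points, and she asked whether a small sample set can guarantee optimality. In the Euclidean case, overlaying shortest path maps is a standard way to obtain $O(M^2n^2)$ pieces (compare [7]). Solving their subproblems separately takes time of order at least $M^3n^2$. We know of no earlier lower bound on the running time.

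This paper gives three results.

- The Euclidean problem can be solved with total effort nearly proportional to $M^2n^2$ (Theorem 2).
- Under the hypothesis stated below, no algorithm of any kind improves the exponent (Theorem 1). For $M=n$ the problem is thus of quartic complexity, although only two coordinates are sought.
- For Euclidean sample sets chosen independently of the weights, the answer to Klamroth's question is $\Theta(M^2n^2)$, unconditionally (Theorem 3).

Let $\mathcal B$ be the union of finitely many pairwise disjoint, compact, convex polygons with nonempty interiors. Let $\mathcal P(\mathcal B)$ be the set of their $n\ge3$ extreme points, and let $F=\mathbb R^2\setminus\operatorname{int}(\mathcal B)$. For a norm $\|\cdot\|$, write $d(X,Y)=\|X-Y\|$, and let $d_{\mathcal B}(X,Y)$ be the length of a shortest $X$-$Y$-path in $F$. Given facilities $Ex_1,\dots,Ex_M\in F$ and positive weights $w_m$, the Weber problem with barriers is

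$$f^*=\min_{X\in F} f_{\mathcal B}(X),\qquad f_{\mathcal B}(X)=\sum_{m=1}^M w_m\,d_{\mathcal B}(X,Ex_m). \tag{1}$$

In an *$L$-bit instance*, all coordinates and weights are integers of absolute value at most $2^L$, where $L\ge\log(Mn)$. Logarithms are binary. To *solve* the instance means to return $X\in F$ with $f_{\mathcal B}(X)\le f^*+2^{-L}$.

Our algorithm runs on the real RAM, with unit-cost arithmetic, comparisons and roots of polynomials of bounded degree. Our reduction computes only with short integers, so it applies both to this machine and to the word RAM. The following hypothesis is to be read on the machine under consideration.

**Hypothesis.** *There is no $\delta>0$ such that satisfiability of CNF formulas with $v$ variables and at most $2^{\sqrt v}$ clauses, of arbitrary length, can be decided in time $O(2^{(1-\delta)v})$.*

The choice of hypothesis matters. Geometric lower bounds have traditionally been derived from 3SUM [11] and its relatives [18]. The 3SUM hypothesis has now been refuted [1]. So have the hyperclique hypothesis [6, 10] and a proposed replacement based on arithmetic progressions [9, 10]. A subexponential algorithm for 3-SAT has also been announced (see the references of [6]). We use none of these assumptions, and we place no bound on the clause length. We know of no algorithm that contradicts the Hypothesis. Theorem 1 is stated as a reduction and is valid regardless of its fate.

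Two classical ideas enter the reduction. Covering a region by strips as a source of hardness is due to Gajentaan and Overmars [11]; see [9, 24] for recent work on problems of this type. Encoding clauses by forbidden residue classes is due to Stockmeyer and Meyer [23]. We split an assignment between the two coordinates of the new facility, and turn each forbidden class into a family of equally spaced lines. A family of $\mu\nu$ lines is then realized by the shadows that $\nu$ barriers cast from $\mu$ facilities.

Section 2 analyzes these shadows, and Section 3 proves the lower bound. Section 4 contains the algorithm and the result on sample sets. Section 5 concludes the paper.

# 2 Shadows of regularly spaced barriers

Call a norm *curved* if it is $C^2$ with nonzero Hessian near some point. Every $l_p$-norm with $1<p<\infty$ is curved. We fix a curved norm throughout Sections 2 and 3, and implied constants may depend on it.

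The Hessian $\Phi(Z)$ of the norm is positive semidefinite and homogeneous of degree $-1$, and it satisfies $\Phi(Z)Z=0$. Hence there are two independent integer vectors with the following property: near every nonzero point of the cone that they span, the norm is $C^2$ and $\Phi(Z)$ has kernel exactly $\mathbb RZ$. We use these vectors as a coordinate basis. Integer points and squares in the new coordinates are integer points and parallelograms in the old ones. For the Euclidean norm we keep the standard basis. We write $|X|$ for the maximum norm in the new coordinates.

A *direction* is a vector $e\in[0,1]^2$ with $\max(e_1,e_2)=1$. If $e_1=1$, put $g_e=(0,1)$ and $z_e(X)=X_1$. Otherwise put $g_e=(-1,0)$ and $z_e(X)=X_2$. With $\ell_e(X)=e_1X_2-e_2X_1$ we have

$$X=z_e(X)\,e+\ell_e(X)\,g_e,\qquad |\ell_e(X)|\le2|X|.$$

By compactness there are constants $\theta,\gamma_0>0$ and $\gamma_1\ge1$ such that

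$$g_e^{T}\Phi(Z)g_e\ge\gamma_0,\qquad X^T\Phi(Z)X\le\gamma_1|X|^2\qquad\text{if } |Z-e|\le\theta, \tag{2}$$

$$X^T(\Phi(Z)+\Phi(Z'))X\ge\gamma_0|X|^2\qquad\text{if }|Z-(1,0)|\le\theta\text{ and } |Z'-(0,1)|\le\theta. \tag{3}$$

A *grating* $(e,r,s)$ consists of a rational direction $e$, an integer spacing $s\ge100$, and a rational offset $r$, which we reduce modulo $s$ into $[0,s)$. A point $X$ *hits* the grating if $\ell_e(X)$ is within distance 5 of $r+s\mathbb Z$. It *clears* the grating if this distance is at least 25.

Let $K$ gratings $(e_k,r_k,s_k)$ and positive integers $\mu,\nu$ with $\mu\nu\ge2$ be given. We construct a location problem from them.

First append $2K$ auxiliary gratings: $K$ copies of $((1,0),0,100)$ and $K$ copies of $((0,1),0,100)$. Abbreviate $g_{e_k},z_{e_k},\ell_{e_k}$ by $g_k,z_k,\ell_k$. Choose an integer $W$, larger than a suitable constant depending on the norm, such that

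$$W\ge3K\mu,\qquad W\ge2s_k\mu\nu\ \text{ for all }k,\qquad |\det(e_k,e_l)|\ge1/W\ \text{ whenever }e_k\ne e_l .$$

Put $R=W^4$, $H=W^{10}$ and $o_k=10kW$, so that $o_k\le 10W^2$. Define

$$A_k=\{r_k+s_k(\nu i-\lfloor\mu\nu/2\rfloor):0\le i<\mu\},\qquad C_k=\{s_kj:0\le j<\nu\}.$$

The sums $a+b$ with $a\in A_k$ and $b\in C_k$ are distinct elements of $r_k+s_k\mathbb Z$. They include every element of absolute value less than $s_k\lfloor\mu\nu/2\rfloor$. All of $|a|$, $|b|$ and $|a+b|$ are at most $W/2$.

The barriers and facilities are as follows. Rounding is to the nearest integer point, and it affects only the coordinate along $g_k$.

- For $k\le K$ and $b\in C_k$, the barrier $B_{k,b}$ is the axis-parallel square of side 20 whose center is $Re_k+(o_k+b)g_k$, rounded.
- For $k\le3K$ and $a\in A_k$, let $E_{k,a}$ be the point $H\big(e_k+\frac{o_k-a}{R}g_k\big)$, rounded. Both $E_{k,a}$ and $-E_{k,a}$ are facilities of weight 1.

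There are $M=6K\mu$ facilities and $n=4K\nu$ extreme points.

The barriers are pairwise disjoint. Indeed, centers with the same $k$ are at least 99 apart. Centers with different $k$ and equal directions are at least $8W$ apart. Centers with different directions are $\Omega(R/W)$ apart. The facilities are far from all barriers.

**Lemma 1** *Let $|X|\le W$ and $E=E_{k,a}$. Distances between sets are measured with $|\cdot|$.*

1. *The segment $[X,-E]$ meets no barrier. The segment $[X,E]$ has distance more than 20 from every $B_{l,b}$ with $l\ne k$.*
2. *Let $k\le K$, $b\in C_k$ and $\xi=\ell_k(X)-a-b$. If $|\xi|\ge25$, then $[X,E]$ misses $B_{k,b}$. If $|\xi|\ge99$, its distance from $B_{k,b}$ exceeds 20.*
3. *If $|\xi|\le5$ in part 2, then $[X,E]$ meets the interior of $B_{k,b}$, and $d_{\mathcal B}(X,E)\ge d(X,E)+8\gamma_0/R$.*

**Proof:** The sum of the two coordinates is at most $2W$ on $[X,-E]$ and at least $R/2$ on every barrier. This proves the first assertion.

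Let $Z(z)$ be the point of $[X,E]$ with $z_k$-coordinate $z$, where $z\le2R$. Since $z_k(E)=H$ and $\ell_k(E)=H(o_k-a)/R+O(1)$,

$$\ell_k(Z(z))=\ell_k(X)+\frac{z-z_k(X)}{H-z_k(X)}\big(\ell_k(E)-\ell_k(X)\big)=\ell_k(X)+\frac zR(o_k-a)+O(1/W). \tag{4}$$

Consider a point $Y$ within distance $t\le20$ of $B_{l,b}$. If $e_l\ne e_k$, then $z_k(Y)\le2R$ and $|\ell_k(Y)|\ge W^3-O(W^2)$. The value in (4) is $O(W^2)$, so $Y\notin[X,E]$.

If $e_l=e_k$, then $|z_k(Y)-R|\le30$ and $|\ell_k(Y)-o_l-b|\le2(10+t)+\frac12$. For $|z-R|\le30$, equation (4) gives

$$\ell_k(Z(z))-o_l-b=(o_k-o_l)+\ell_k(X)-a-b+O(1/W).$$

For $l\ne k$ this has absolute value at least $6W$, which completes part 1. For $l=k$ it equals $\xi+O(1/W)$. Taking $t=0$ and $t=20$ proves part 2.

Now let $|\xi|\le5$ and $Z=Z(R)$. The point $Z$ differs from the center of $B_{k,b}$ by at most 6, in the direction $g_k$. Thus $Z+\tau g_k$ is interior to the barrier for $|\tau|<4$. Every permitted path from $X$ to $E$ crosses the line $z_k=R$, so its length is at least

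$$\psi(\tau)=\|Z+\tau g_k-X\|+\|E-Z-\tau g_k\|$$

for some $|\tau|\ge4$.

The function $\psi$ is convex and attains its minimum $d(X,E)$ at 0. For $|\tau|\le4$, the vector $(Z+\tau g_k-X)/R$ is within $O(W^{-2})$ of $e_k$. By (2), the first summand of $\psi$ has second derivative at least $\gamma_0/R$ on this interval. Hence $\psi(\pm4)\ge\psi(0)+8\gamma_0/R$. By convexity, the same bound holds for all $|\tau|\ge4$. □

The facilities are so far away that the unobstructed objective is almost constant near the origin. Even the small detour in Lemma 1 outweighs its variation.

**Lemma 2** *There is an integer $\Lambda\ge2$, depending only on the norm, with the following property. Suppose that $\rho\ge1$, that $\mu\nu\ge\Lambda\rho$, and that some $X_0$ with $|X_0|\le\rho$ clears the $K$ given gratings. Then every $X\in F$ with $f_{\mathcal B}(X)\le f^*+1/H$ hits none of them.*

**Proof:** Let

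$$f^0(X)=\sum_{k,a}\big(\|E_{k,a}-X\|+\|E_{k,a}+X\|\big),\qquad \Gamma(X)=f^0(X)-f^0(0).$$

Then $f_{\mathcal B}\ge f^0$ on $F$, and $\Gamma$ is convex and nonnegative with $\Gamma(0)=0$. For $|X|\le W$ and $E=E_{k,a}$, Taylor's formula gives

$$\|E+X\|+\|E-X\|-2\|E\|=\frac1H\int_{-1}^1(1-|\tau|)\,X^T\Phi\Big(\frac{E+\tau X}{H}\Big)X\,\mathrm d\tau .$$

The argument of $\Phi$ is within $O(W^{-2})$ of $e_k$. Apply (2) to all terms, and apply (3) to the terms of the auxiliary gratings, paired between the two axes. We obtain

$$\gamma_0K\mu|X|^2/H\le\Gamma(X)\le3\gamma_1K\mu|X|^2/H\qquad(|X|\le W). \tag{5}$$

Choose $\Lambda$ with $\gamma_0\Lambda^2>6\gamma_1$, and put $\Delta=3\gamma_1K\mu\rho^2/H$. Note that $\Lambda\rho\le W$ and $1/H\le\Delta=O(W^{-7})$.

By Lemma 1, $X_0$ sees every facility. Therefore $f^*\le f^0(X_0)\le f^0(0)+\Delta$, and the given point $X$ satisfies

$$f_{\mathcal B}(X)\le f^0(0)+2\Delta. \tag{6}$$

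By (5), $\Gamma>2\Delta$ on the boundary of the square $|Y|\le\Lambda\rho$. By convexity the same holds outside it. Hence $|X|<\Lambda\rho\le\mu\nu$.

Suppose that $X$ hits grating $k\le K$. The element of $r_k+s_k\mathbb Z$ nearest to $\ell_k(X)$ has absolute value at most $2\mu\nu+5<s_k\lfloor\mu\nu/2\rfloor$. It is therefore a sum $a+b$ with $a\in A_k$ and $b\in C_k$. Part 3 of Lemma 1 yields $f_{\mathcal B}(X)\ge f^0(0)+8\gamma_0W^{-4}$. For large $W$ this contradicts (6). □

# 3 Reducing satisfiability to the barrier problem

Call a CNF formula on $v$ variables *narrow* if each clause has at most $\omega=\lfloor v/\log^2v\rfloor$ literals. After duplicates are removed, a narrow formula has at most $(2v+1)^\omega=2^{o(v)}$ clauses. We assume throughout that $v$ is large.

**Lemma 3** *From a narrow formula one can compute, in time $2^{o(v)}$, an integer $\rho=2^{v/2+o(v)}$ and $K=2^{o(v)}$ gratings. All numerators and denominators in the gratings are at most $2^{o(v)}$, and the following hold.*

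1. *If the formula is satisfiable, some point $X_0$ with $|X_0|\le\rho$ clears all gratings.*
2. *Every point that hits no grating has a nearest point in a fixed square lattice, and this lattice point encodes a satisfying assignment.*

**Proof:** Put $\beta=\lceil2\log v\rceil$ and $D=\lceil v/(2\beta)\rceil$. Divide the variables into $2D$ blocks of size at most $\beta$. Choose distinct primes $p_1,\dots,p_D,q_1,\dots,q_D$ in $[2^\beta,2^{\beta+1}]$. This interval contains $\Omega(v^2/\log v)$ primes, which is enough.

A pair $(x,y)\in\mathbb Z^2$ encodes an assignment as follows. Block $i$ receives the low-order bits of $x\bmod p_i$, and block $D+j$ receives those of $y\bmod q_j$. By the Chinese remainder theorem, every assignment is encoded by a pair with

$$0\le x,y<U:=2^{(\beta+1)D}=2^{v/2+o(v)}.$$

Let $\Pi=2^{(\beta+1)\omega}=2^{o(v)}$, $\lambda=100\Pi$ and $\rho=\lambda U$. We represent $(x,y)$ by the point $X(x,y)=\lambda(-x,y)$.

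The first group of gratings confines a point to the vicinity of this lattice. It consists of

$$(e,j,\lambda),\qquad e\in\{(1,0),(0,1)\},\quad j=25,26,\dots,\lambda-25. \tag{7}$$

Next consider a clause. Let $p$ be the product of those $p_i$ whose blocks meet the clause, and define $q$ likewise from the $q_j$. Empty products equal 1. Then $\gcd(p,q)=1$ and $pq\le\Pi$.

Whether $(x,y)$ violates the clause depends only on $x\bmod p$ and $y\bmod q$. Both residues are determined by the single number

$$t=qx+py\pmod{pq}.$$

Let $\mathcal T\subseteq\{0,\dots,pq-1\}$ be the set of violating values of $t$. It can be found by enumeration. Put $e=(p,q)/\max(p,q)$ and $\kappa=\lambda/\max(p,q)\ge100$, so that

$$\ell_e(X(x,y))=\kappa(qx+py).$$

For this clause we add the gratings

$$(e,\ \kappa\tau+j,\ \kappa pq),\qquad \tau\in\mathcal T,\quad j=-40,\dots,40. \tag{8}$$

Their spacing $\kappa pq=\lambda\min(p,q)$ is an integer. The claimed bounds on the number and size of the gratings follow.

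Let $(x,y)$ with $0\le x,y<U$ encode a satisfying assignment. Then $X(x,y)$ clears (7). It also clears (8), since the relevant distance is at least $\kappa-40\ge60$. This proves part 1.

Now suppose that $X$ hits no grating. By (7), $|X-X(x,y)|<20$ for some integers $x,y$. For each clause it follows that $|\ell_e(X)-\kappa(qx+py)|<40$. If $(x,y)$ violated the clause, then $X$ would hit one of its gratings (8). This proves part 2. □

The next lemma consists of two known decompositions, due to Schuler [21] and to Borodin, Razborov and Smolensky [4]. We include the short proofs for the parameters that we need.

**Lemma 4** *Each of the following can be converted, in time $2^{o(v)}$, into an equisatisfiable disjunction of $2^{o(v)}$ narrow formulas on $v$ variables:*

1. *a CNF formula with $v$ variables and $m\le2^{\sqrt v}$ clauses;*
2. *a deterministic branching program with $v$ variables and at most $v^c$ nodes, for fixed $c<2$.*

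**Proof:** In case 1, choose $\omega$ literals from a clause that is too long, and branch. In one branch, shorten the clause to these literals. In the other, set all of them to false and simplify. Along any path of this recursion, the first option occurs at most $m$ times and the second at most $v/\omega$ times. The number of leaves is therefore $(m+v)^{O(\log^2v)}=2^{o(v)}$. Eliminated variables are retained as dummies.

In case 2, cut a computation into stages of $h=\lceil v^{c/2}\rceil\le\omega$ steps. Enumerate the nodes reached at the ends of the stages of an accepting computation. There are $2^{O(v^{c/2}\log v)}$ possibilities. The condition that a stage connects two prescribed nodes is a decision tree of depth at most $h$. It is therefore a conjunction of at most $2^h$ clauses of length at most $h$. □

**Theorem 1** *Fix a curved norm, a rational $\alpha\in(0,1)$, and $\varepsilon\in(0,1]$. Suppose that an algorithm solves, in time $T^{2-\varepsilon}L^{O(1)}$, every $L$-bit instance of (1) with*

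$$M\le T^\alpha,\qquad n\le T^{1-\alpha},$$

*unit weights, and barriers that are translates of one parallelogram depending only on the norm (a square for the Euclidean norm). Then satisfiability of the formulas and branching programs in Lemma 4 can be decided in time $2^{(1-\varepsilon/2+o(1))v}$.*

*In particular, under the Hypothesis, problem (1) cannot be solved in time $(Mn)^{2-\varepsilon}L^{O(1)}$ for any curved norm.*

**Proof:** By Lemma 4 it suffices to decide a narrow formula. Compute $\rho$ and the gratings of Lemma 3. Apply the construction of Section 2 with

$$\mu=\lceil(\Lambda\rho)^\alpha\rceil,\qquad \nu=\lceil(\Lambda\rho)^{1-\alpha}\rceil .$$

All spacings are $2^{o(v)}$, and distinct directions have determinant at least $\Pi^{-2}$ in absolute value. We can thus take $W=2^{v/2+o(v)}$. The result is an $L$-bit instance with $L=O(v)$ and $2^{-L}\le1/H$.

Since $M=6K\mu$ and $n=4K\nu$, the size conditions hold with $T=2^{v/2+o(v)}$. Writing down the instance takes time $2^{v/2+o(v)}$.

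Run the assumed algorithm, round its output to the lattice of Lemma 3, and test the encoded assignment. Rounding can be done by binary search. If the formula is satisfiable, Lemma 2 shows that the output hits no grating, so the test succeeds by Lemma 3. If the formula is unsatisfiable, the test fails. The total time is $2^{(1-\varepsilon/2+o(1))v}$. □

The instances in this proof have $L=O(\log(Mn))$. The lower bound therefore applies already to inputs and accuracies of polynomial size.

# 4 Algorithmic counterparts

From now on the norm is Euclidean. We use the following result of Hershberger and Suri [14]. For a source $Ex_m$, one can compute in time $O(n\log n)$ its *shortest path map*, a subdivision of $F$ with $O(n)$ straight or hyperbolic edges. Each region has an *anchor* $I\in\mathcal P(\mathcal B)\cup\{Ex_m\}$, visible from the whole region, such that

$$d_{\mathcal B}(X,Ex_m)=\|X-I\|+d_{\mathcal B}(I,Ex_m)$$

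on the region. The map supports point location in time $O(\log n)$. Anchors are the intermediate points of [17].

We also use two standard facts.

- An arrangement of $t$ conic arcs can be constructed in time $O(t^2\log t)$ and refined into $O(t^2)$ cells, each described by $O(1)$ polynomial inequalities of bounded degree [22].
- Nonemptiness of a planar set defined by $O(1)$ polynomial inequalities of degree at most $k$ can be decided with $k^{O(1)}$ arithmetic operations and comparisons [3].

To avoid spending time proportional to $M$ on each piece, we replace distances by polynomials. A sum of polynomials has a short description and can be updated one term at a time. The same principle underlies fast multipole methods [12].

Put $Q=[-2^{L+1},2^{L+1}]^2$ and $\eta=2^{-3L-3}$. Projection onto $Q$ fixes the facilities and maps permitted paths to permitted paths without lengthening them. Hence $Q$ contains an optimal solution.

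**Lemma 5** *For $I\in Q$, there are $O(L)$ circles centered at $I$ such that, on the closure of each resulting zone of $Q$, an explicit polynomial of degree $O(L)$ approximates $\|X-I\|$ within $\eta$.*

**Proof:** Take the radii $2^i$ with $\eta\le2^i\le2^{L+3}$. On the innermost disc use the zero polynomial. If $2^{i-1}\le\|X-I\|\le2^i$, then

$$\|X-I\|=2^i\sqrt{1-\zeta},\qquad \zeta=1-4^{-i}\|X-I\|^2\in[0,3/4].$$

The first $O(L)$ terms of the binomial series give the required accuracy. □

**Algorithm 1**

**Input:** *An $L$-bit Euclidean instance of (1).*

Step 1: *For each $m$, construct the shortest path map of $Ex_m$ and the circles of Lemma 5 around all points of $\mathcal P(\mathcal B)\cup\{Ex_m\}$. Label these curves by $m$.*

Step 2: *Construct the arrangement of all these curves in $Q$. For a face $\varphi\subseteq F$, let $P_{m,\varphi}$ be the approximation of $d_{\mathcal B}(\cdot,Ex_m)$ given by the anchor and zone of $\varphi$. For a face inside a barrier, put $P_{m,\varphi}=0$.*

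Step 3: *Traverse a spanning tree of the dual graph, maintaining $P_\varphi=\sum_mw_mP_{m,\varphi}$.*

Step 4: *Refine the feasible faces into cells of constant description. On each closed cell, bracket the minimum of $P_\varphi$ within $2^{-L-3}$ by bisection. Let $\vartheta$ be the smallest upper estimate, and let $\Sigma$ be the part of its cell on which $P_\varphi\le\vartheta$.*

Step 5: *Triangulate $F\cap Q$ and find a triangle that meets $\Sigma$. Repeatedly split it at its edge midpoints, keeping a subtriangle that meets $\Sigma$, until the diameter is at most $\eta$.*

**Output:** *A vertex of the last triangle.*

**Theorem 2** *Algorithm 1 solves every $L$-bit Euclidean instance of (1) in $(Mn)^2L^{O(1)}$ real RAM steps.*

**Proof:** The weights sum to at most $2^{2L}$. Thus $|P_\varphi-f_{\mathcal B}|\le2^{-L-3}$ on the closure of every feasible face. It follows that $\vartheta\le f^*+2\cdot2^{-L-3}$, and that $f_{\mathcal B}\le f^*+3\cdot2^{-L-3}$ on the nonempty set $\Sigma$. The last triangle lies in $F$, so moving to one of its vertices adds at most $2^{2L}\eta=2^{-L-3}$. The output is therefore feasible and accurate enough.

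Step 1 produces $t=O(MnL)$ labelled arcs, counted with multiplicity. When Step 3 crosses an edge, $P_{m,\varphi}$ can change only if an arc labelled $m$ contains that edge. Each arc is cut into $O(t)$ edges, and the traversal crosses each edge at most twice. So there are $O(t^2)$ updates in total, even if arcs overlap. An update consists of a point location and the replacement of one polynomial of degree $O(L)$, which costs $L^{O(1)}$.

All objective values on $F\cap Q$ are at most $2^{O(L)}$. Step 4 therefore needs $O(L)$ nonemptiness tests for each of $O(t^2)$ cells. Step 5 needs $O(n+L)$ further tests. Each test costs $L^{O(1)}$, and $\log t=O(L)$. □

We turn to sample sets. The grid $\mathcal G$ of [17] consists of the barrier facets and the boundaries of the shadows of all facilities and extreme points. Visibility of each of these points is constant on every cell, that is, on every component of $F\setminus\mathcal G$.

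A sample point $X$ determines an *assignment* $(I_1,\dots,I_M)$ of anchors, with ties broken in advance. It thereby defines the convex function

$$f_X(Y)=\sum_mw_m\big(\|Y-I_m\|+d_{\mathcal B}(I_m,Ex_m)\big).$$

Klamroth's heuristic [17, Algorithm 2] first minimizes $f_{\mathcal B}$ on $\mathcal G$. For each $X$ in a sample set $S$, it then finds a minimizer $Y\in\mathbb R^2$ of $f_X$, and accepts it if $f_{\mathcal B}(Y)=f_X(Y)$. It returns the best point found. We call $S$ *universal* if the result is optimal for every choice of positive weights.

The upper bound below follows from the partition of [5] and the argument of [17, Theorem 1]. The new part is that the assignments of different pieces cannot substitute for one another.

**Theorem 3** *Every Euclidean instance has a universal sample set of size $O(M^2n^2)$, computable in time $O(M^2n^2\log(Mn))$. For all $M,n\ge30$, there are instances with at most $M$ facilities and at most $n$ extreme points in which every universal sample set has size $\Omega(M^2n^2)$.*

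**Proof:** For the upper bound, overlay the $M$ shortest path maps. Choose one point in each of the $O(M^2n^2)$ faces, together with the anchors of that face.

Suppose that no optimal solution lies on $\mathcal G$. An optimal solution $Y$ then lies in a cell $C$, and in the closure of a face with sample point $X$. The anchors of $X$ are visible from $Y$, hence from all of $C$. Thus $f_{\mathcal B}\le f_X$ on $\overline C$, with equality at $Y$. So $Y$ is a local, and hence global, minimizer of $f_X$.

If $f_X$ had a minimizer outside $C$, the segment from $Y$ to it would contain an optimal point of $\mathcal G$. Consequently every minimizer of $f_X$ lies in $C$, is optimal, and is accepted.

For the lower bound, apply the construction of Section 2 to the two gratings $((1,0),0,100)$ and $((0,1),0,100)$, with $\mu=\lfloor(M-3)/12\rfloor$ and $\nu=\lfloor n/8\rfloor$. Add three facilities at $(-2W,-2W)$, $(5W,-2W)$ and $(-2W,5W)$. Their triangle meets no barrier, and its interior contains the square $|Y|\le W$.

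*Many assignments occur.* Fix $a\in A_1$, $b\in C_1$, $a'\in A_2$ and $b'\in C_2$. Consider a point $Y$ with

$$|\ell_1(Y)-a-b|<1,\qquad |\ell_2(Y)-a'-b'|<1 .$$

By Lemma 1, exactly two facilities are hidden from $Y$, namely $E_{1,a}$ and $E_{2,a'}$.

The convex hull of $Y$, $E_{1,a}$ and $B_{1,b}$ lies within $|\cdot|$-distance 20 of $[Y,E_{1,a}]$. By Lemma 1 it meets no other barrier. Hence the shortest paths around $B_{1,b}$ alone are permitted, and the anchor for $E_{1,a}$ is an extreme point of $B_{1,b}$. Likewise, the anchor for $E_{2,a'}$ belongs to $B_{2,b'}$. The $\mu^2\nu^2$ quadruples thus give different assignments.

For each quadruple, choose a small closed disc $V$ of such points $Y$. Choose it inside one face of the overlay, and disjoint from $\mathcal G$ and from all facilities. Let $(I_m)$ be its assignment. It remains to show that a finite universal set $S$ must contain a point with this assignment.

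*Moving the optimum into $V$.* Suitable positive weights on the three added facilities make the center of $V$ the unique minimizer of their weighted distance sum. Give the other facilities sufficiently small positive weights. By continuity and coercivity, there is an open ball $\Omega$ of positive weight vectors for which all optimal solutions lie in $\operatorname{int}(V)$.

On $V$, the objective is analytic with positive definite Hessian. Its minimizer $Y(w)$ is therefore unique and is characterized by

$$\sum_mw_mu_m(Y)=0,\qquad u_m(Y)=\frac{Y-I_m}{\|Y-I_m\|}. \tag{9}$$

By the implicit function theorem, $Y(w)$ is analytic on $\Omega$. The vectors $u_m$ span the plane, so its derivative has rank two and its image is open.

For each $w\in\Omega$, the point $Y(w)$ must minimize the subproblem of some sample point. If that point has assignment $(I'_m)$, with corresponding unit vectors $u'_m$, then

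$$\sum_mw_mu'_m(Y(w))=0. \tag{10}$$

The zero set of a nonzero analytic map on $\Omega$ has measure zero. Since $S$ is finite, one assignment $(I'_m)$ satisfies (10) for all $w\in\Omega$.

*Identifying the assignment.* Fix $Y$ in the image of $Y(\cdot)$. The vectors $w\in\Omega$ satisfying (9) form a nonempty, relatively open part of the linear space defined by (9). All of them satisfy $Y(w)=Y$, and hence (10). There is consequently a linear map $O(Y)$ with $u'_m(Y)=O(Y)u_m(Y)$ for all $m$.

The three added facilities supply three pairwise nonparallel unit vectors whose lengths are preserved. So $O(Y)$ is orthogonal. It depends continuously on $Y$, so on a small disc it is always a rotation or always a reflection.

Identify the plane with $\mathbb C$. In the respective cases, for all indices $m$ and $k$, the function

$$\frac{(Y-I'_m)(Y-I_k)}{(Y-I'_k)(Y-I_m)}\qquad\text{or}\qquad\frac{(Y-I'_m)(Y-I_m)}{(Y-I'_k)(Y-I_k)}$$

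is real on that disc. A rational function that is real on a disc is constant, and here the constant is 1, by the limit at infinity.

In the reflection case, $\{I'_m,I_m\}=\{I'_k,I_k\}$ for all $m,k$. This is impossible, because there are at least three distinct anchors $I_m$. In the rotation case, $\{I'_m,I_k\}=\{I'_k,I_m\}$. Choosing $k$ with $I_k\ne I_m$ gives $I'_m=I_m$.

Thus $S$ contains each of the $\mu^2\nu^2=\Omega(M^2n^2)$ assignments. □

# 5 Conclusions

Under the Hypothesis, Theorems 1 and 2 determine the exponent of the Euclidean Weber problem with polyhedral barriers, for every polynomial ratio between facilities and extreme points. Theorem 3 shows unconditionally that $M^2n^2$ is also the worst-case order of a universal sample set. A sample set chosen with knowledge of the weights may be smaller, but any method built on it remains subject to Theorem 1.

The curvature assumption is essential. For $l_1$, the $O((M+n)^2)$ candidate points of [19, 13] can be evaluated with rectilinear shortest path maps [20] in time $O(M(M+n)^2\log n)$. For $M=n$ this is cubic up to a logarithmic factor. Under the Hypothesis, no $l_p$-norm with $1<p<\infty$ admits such a bound.

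Our matching algorithm covers only the Euclidean norm and uses real arithmetic. Corresponding upper bounds for other $l_p$-norms and in the bit model are left open, as is the exact exponent when $M$ or $n$ is a fixed constant.

# References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] Y. P. Aneja and M. Parlar. Algorithms for Weber facility location in the presence of forbidden regions and/or barriers to travel. *Transportation Science*, 28:70–76, 1994.

[3] S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43:1002–1045, 1996.

[4] A. Borodin, A. Razborov, and R. Smolensky. On lower bounds for read-$k$-times branching programs. *Computational Complexity*, 3:1–18, 1993.

[5] S. E. Butt and T. M. Cavalier. An efficient algorithm for facility location in the presence of forbidden regions. *European Journal of Operational Research*, 90:56–70, 1996.

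[6] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.

[7] Y.-J. Chiang and J. S. B. Mitchell. Two-point Euclidean shortest path queries in the plane. In *Proc. SODA*, 1999.

[8] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford. Geometric median in nearly linear time. In *Proc. STOC*, 2016.

[9] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

[10] N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

[11] A. Gajentaan and M. H. Overmars. On a class of $O(n^2)$ problems in computational geometry. *Computational Geometry*, 5:165–185, 1995.

[12] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73:325–348, 1987.

[13] H. W. Hamacher and K. Klamroth. Planar Weber location problems with barriers and block norms. *Annals of Operations Research*, 96:191–208, 2000.

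[14] J. Hershberger and S. Suri. An optimal algorithm for Euclidean shortest paths in the plane. *SIAM Journal on Computing*, 28:2215–2256, 1999.

[15] I. N. Katz and L. Cooper. Facility location in the presence of forbidden regions, I. *European Journal of Operational Research*, 6:166–173, 1981.

[16] M. Kepalas and J. Žilinskas. Global optimization algorithm for the multi-Weber problem with polyhedral barriers. *Informatica*, 36:875–902, 2025.

[17] K. Klamroth. A reduction result for location problems with polyhedral barriers. *European Journal of Operational Research*, 130:486–497, 2001.

[18] M. Künnemann and A. Nusser. Polygon placement revisited: (degree of freedom + 1)-SUM hardness and an improvement via offline dynamic rectangle union. arXiv:2111.02544, 2021.

[19] R. C. Larson and G. Sadiq. Facility locations with the Manhattan metric in the presence of barriers to travel. *Operations Research*, 31:652–669, 1983.

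[20] J. S. B. Mitchell. $L_1$ shortest paths among polygonal obstacles in the plane. *Algorithmica*, 8:55–88, 1992.

[21] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54:40–44, 2005.

[22] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press, 1995.

[23] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, 1973.

[24] Fine-grained complexity of finding collinear points and arithmetic progressions. arXiv:2612.35694, 2026.
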